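# Exact convergence rate for the asymptotic optimality of linear discriminant rules with arbitrary number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classification rule is asymptotically optimal if the ratio of its error to the Bayes error tends to one. For $K$ normal classes, Luo and Qi (2015) showed that if the pairwise linear discriminants are estimated with accuracy $s_n$, then this ratio converges at the rate $K^2\sqrt{M_{max}s_n}$, up to a logarithm. Here $M_{max}$ and $M_{min}$ denote the largest and smallest squared Mahalanobis distances between class means. We prove that the exact worst-case rate under the same accuracy conditions is
$$s_n\,(M_{min}+\log K)\Big\{1+\big(4\sqrt{\log K}-\sqrt{M_{min}}\big)_+^2\Big\}.$$
The upper and lower bounds are nonasymptotic and agree up to constants for every $K$ and every $M_{min}$ bounded away from zero. The rate is linear in $s_n$ and free of $M_{max}$. It has a phase transition at $M_{min}=16\log K$, where its order drops from $s_n\log^2K$ to $s_nM_{min}$. We apply the result to the classic linear discriminant analysis and to the linear programming discriminant rule.

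**Short title**: Exact rate for multiclass LDA

## 1 Introduction

Linear discriminant analysis (LDA) is reliable when the sample size $n$ is much larger than the dimension $p$, but it may do no better than guessing when $p$ is large (Bickel and Levina, 2004). Sparse versions have been developed by Shao et al. (2011), Cai and Liu (2011), Fan et al. (2012), Mai et al. (2019) and others. A demanding requirement on such a rule $T$ is that the ratio of its conditional error $R_T(\mathbf X)$ to the Bayes error $R_{OPT}$ tends to one, even if $R_{OPT}\to0$. With two classes, both errors have closed forms. With $K>2$ classes, they are Gaussian measures of polyhedra whose complexity grows with $K$.

Luo and Qi (2015) gave a general criterion for arbitrary $K$. Their main result (Theorem 3.2 there) states that if the pairwise discriminants have accuracy $s_n$ in the sense of (3.2) below, and $M_{max}s_n\to0$, then
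$$\frac{R_T(\mathbf X)}{R_{OPT}}-1=O_p\Big(K^2\sqrt{M_{max}s_n\log[(M_{max}s_n)^{-1}]}\Big).\tag{1.1}$$
They also showed that their method cannot remove the square root.

Later work established that the difference $R_T-R_{OPT}$ is quadratic in the estimation error. Cai and Zhang (2019) proved this for their adaptive rule, without tracking $K$. Bing and Wegkamp (2023) and Bing, Li and Wegkamp (2024) obtained quadratic bounds with polynomial dependence on $K$. The latter paper covers general rules that maximize estimated scores, assuming $M_{max}\asymp M_{min}$. Setoudehtazangi and McLachlan (2026) derived a quadratic expansion at a fixed model under a transversality condition. These results do not determine the behavior of the ratio when $K$ and the separation vary freely.

In this paper, we find the exact order of the worst-case value of $R_T/R_{OPT}-1$ for the whole family of rules considered by Luo and Qi, jointly in the accuracy, $K$ and $M_{min}$. This gives a necessary and sufficient condition for their accuracy conditions to guarantee asymptotic optimality. The proof rests on two facts about arbitrary separated class means. The probability of a near tie among three classes is of second order, with a constant free of $K$ and $p$. The pairwise union bound for $R_{OPT}$ is correct up to a constant factor as soon as $M_{min}\ge16\log K$.

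Section 2 gives the notation and conditions. Section 3 contains the main theorems, which are applied to the classic LDA in Section 4 and to sparse LDA in Section 5. Section 6 is a short discussion. The proofs are collected in Appendix A.

## 2 LDA and asymptotic optimality

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $z_+=\max(z,0)$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the constants in the conditions below.

There are $K\ge2$ equally likely classes with distributions $N_p(\mu_i,\Sigma)$, where $\Sigma$ is positive definite. Put
$$a_{ji}=\Sigma^{-1/2}(\mu_j-\mu_i),\qquad b_{ji}=\tfrac12(\mu_i+\mu_j),\qquad \Delta_{ij}=\|a_{ji}\|,$$
$$M=M_{min}=\min_{i\ne j}\Delta_{ij}^2,\qquad M_{max}=\max_{i\ne j}\Delta_{ij}^2,\qquad L=\log K.$$
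The Bayes rule assigns $x$ to class $i$ when $a_{ji}^{T}\Sigma^{-1/2}(x-b_{ji})<0$ for all $j\ne i$. Its error is $R_{OPT}$. The general theory needs only one condition.

**Condition 1.** $M\ge c_1$ for a constant $c_1>0$.

The training sample $\mathbf X$ has a nonrandom number $n_i$ of observations from class $i$, and $n=\sum_in_i$. Let $\bar x_i$ be the sample class means and $\bar\Sigma$ the pooled covariance matrix with divisor $n-K$. The next two conditions are used only in the applications.

**Condition 2.** $\min_in_i\ge n/(c_2K)$ for a constant $c_2$.

**Condition 3.** The eigenvalues of $\Sigma$ lie in $[1/c_0,c_0]$ for a constant $c_0$.

We use the notion of optimality in Shao et al. (2011) and Luo and Qi (2015). All population quantities may depend on $n$.

**Definition 1.** A rule $T$, with misclassification probability $R_T(\mathbf X)$ given $\mathbf X$, is *asymptotically optimal* if $R_T(\mathbf X)/R_{OPT}-1=o_p(1)$.

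## 3 Upper bounds and exact convergence rates

Following Luo and Qi (2015), we consider the rules
$$T:\ \text{assign $x$ to class $i$ if }\ \hat a_{ji}^{T}\Sigma^{-1/2}(x-\hat b_{ji})<0\ \text{ for all }j\ne i,\tag{3.1}$$
where $\hat a_{ji}=-\hat a_{ij}$ and $\hat b_{ji}=\hat b_{ij}$. At most one class qualifies. There may be none, because pairwise comparisons can form a cycle. We count this as an error, so our upper bounds hold however such points are assigned.

The accuracy conditions behind (1.1) are that, uniformly in $i\ne j$,
$$\frac{\|\hat a_{ji}\|^2}{\Delta_{ij}^2}=1+O_p(s_n),\quad \frac{a_{ji}^T\hat a_{ji}}{\|\hat a_{ji}\|^2}=1+O_p(s_n),\quad \frac{\Delta_{ij}^2}{2}-\hat d_{ji}=\|\hat a_{ji}\|^2O_p(s_n),\tag{3.2}$$
where $\hat d_{ji}=\hat a_{ji}^T\Sigma^{-1/2}(\hat b_{ji}-\mu_i)$. We work with a deterministic version that tolerates larger errors in the intercepts.

**Definition 2.** The rule (3.1) is *$s$-accurate* if, for each $i\ne j$, a positive multiple of $\hat a_{ji}^{T}\Sigma^{-1/2}(x-\hat b_{ji})$ has the form
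$$\hat\ell_{ji}(x)=(a_{ji}+\Delta_{ij}v_{ji})^T\Sigma^{-1/2}(x-b_{ji})+r_{ji},\tag{3.3}$$
with $v_{ji}\perp a_{ji}$, $\|v_{ji}\|\le\sqrt s$ and $|r_{ji}|\le\theta_{ij}:=\sqrt s\,\Delta_{ij}+s\Delta_{ij}^2$.

Our first bound depends on the population through the union bound
$$U=\frac1K\sum_{i}\sum_{j\ne i}\bar\Phi(\Delta_{ij}/2).$$
Each term $\bar\Phi(\Delta_{ij}/2)$ is at most the Bayes error within class $i$, so $R_{OPT}\le U\le KR_{OPT}$.

**Theorem 3.1.** *Suppose that Condition 1 holds, and let $\kappa=1+\log\{(1+L/M)U/R_{OPT}\}$. If $s(M+L)\kappa\le c$, then every $s$-accurate rule satisfies*
$$\frac{R_T}{R_{OPT}}-1\le Cs(M+L)\kappa .$$

The next theorem limits how much the union bound can lose.

**Theorem 3.2.** *For any $K$ distinct class means in any dimension,*
$$\log\frac{U}{R_{OPT}}\le C\big\{1+(4\sqrt L-\sqrt M)_+^2\big\}.$$

**Remark 1.** For orthogonal signals on a Gaussian channel, $M=16\log K$ corresponds to the classical critical rate (Gallager, 1968, Chapter 8). Barg and McGregor (2005) study when the union bound gives the correct error exponent of a code, and Alvarado et al. (2018) prove its tightness for a fixed signal set as the noise vanishes. We need tightness up to a constant factor, uniformly over all configurations.

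We can now state the main theorem. Define
$$\Gamma=\Gamma(K,M)=(M+\log K)\Big\{1+\big(4\sqrt{\log K}-\sqrt M\big)_+^2\Big\}.$$
Let $\mathcal E(K,M,s)$ be the supremum of $R_T/R_{OPT}-1$ over all dimensions, all populations with $K$ classes and $M_{min}=M$, and all $s$-accurate rules.

**Theorem 3.3.** *There are constants $c,c',C>0$, depending only on $c_1$, such that for all $K\ge2$, $M\ge c_1$ and $0<s\le c/\Gamma$,*
$$c'\,s\,\Gamma\ \le\ \mathcal E(K,M,s)\ \le\ C\,s\,\Gamma .$$
*The lower bound is attained with $p=K$, $\Sigma=I$ and $M_{max}\le C(M+L)$, by a rule that maximizes $K$ affine scores and has $r_{ji}=0$ for all pairs.*

Its asymptotic form is as follows.

**Theorem 3.4.** *Suppose that Condition 1 holds, and let $s_n>0$ be nonrandom.*

*(a) Assume either (3.2) or that, uniformly in $i\ne j$,*
$$\|\hat a_{ji}-a_{ji}\|=\Delta_{ij}O_p(\sqrt{s_n}),\qquad \hat a_{ji}^T\Sigma^{-1/2}(\hat b_{ji}-b_{ji})=\Delta_{ij}O_p(\sqrt{s_n})+\Delta_{ij}^2O_p(s_n).\tag{3.4}$$
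*If $s_n\Gamma\to0$, then $T$ is asymptotically optimal and*
$$\frac{R_T(\mathbf X)}{R_{OPT}}-1=O_p(s_n\Gamma).\tag{3.5}$$

*(b) For any sequence $(K,M,s_n)$ with $s_n\Gamma\not\to0$, there are populations with these values of $K$ and $M$, and rules satisfying both (3.2) and (3.4), that are not asymptotically optimal.*

**Remark 2.**

1. We always have $\Gamma\le C(M_{min}+\log^2K)$. If the rate in (1.1) tends to zero, then Theorem 3.4 applies and $s_n\Gamma$ is at most a constant times the *square* of that rate. No condition on $M_{max}$ or on the eigenvalues of $\Sigma$ is needed.
2. If $M\ge16\log K$, then $\Gamma\asymp M$, which is the two-class rate. If $M\le(16-\epsilon)\log K$ for a fixed $\epsilon>0$, then $\Gamma\asymp\log^2K$. Theorem 3.3 also gives the exact order throughout the transition.
3. The extremal example explains the transition. Take $\mu_i=\sqrt{M/2}\,e_i$, where the $e_i$ are the coordinate vectors. Classes $i$ and $j$ can compete for an observation only if $x_i$ and $x_j$ exceed the other coordinates, whose maximum is about $\sqrt{2L}$. Such observations are displaced from $b_{ji}$ along $e_i+e_j$ by about $\frac12(4\sqrt L-\sqrt M)_+$. The effect of tilting the boundary about $b_{ji}$ is magnified by this distance.

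## 4 Classic LDA

The classic LDA is the rule (3.1) with $\hat a_{ji}=\Sigma^{1/2}\bar\Sigma^{-1}(\bar x_j-\bar x_i)$ and $\hat b_{ji}=(\bar x_i+\bar x_j)/2$.

**Theorem 4.1.** *Suppose that Conditions 1 and 2 hold, and let*
$$s_n=\frac1n\Big(p+K\log K+\frac{Kp}{M}\Big).$$
*If $s_n\Gamma\to0$, then $R_{LDA}(\mathbf X)/R_{OPT}-1=O_p(s_n\Gamma)$.*

**Remark 3.** Suppose that $M_{min}\asymp\log K$ and $K\le p+1$. Theorem 4.1 gives asymptotic optimality when $n\gg Kp\log K$. If also $M_{min}\ge16\log K$, then $n\gg Kp$ suffices. Theorem 4.2 of Luo and Qi (2015) requires at least $n\gg K^8p^2$.

## 5 Sparse LDA

Luo and Qi (2015) treat their multiclass extensions of the thresholding rule of Shao et al. (2011) and of the linear programming discriminant (LPD) rule of Cai and Liu (2011) by checking (3.2). Theorem 3.4 converts any such verification into the rate (3.5). Criterion (3.4) can give a further gain, as we show for the LPD rule.

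Let $\beta_j=\Sigma^{-1}(\mu_j-\mu_1)$ and $\hat\beta_1=0$. For $j>1$, let $\hat\beta_j$ solve
$$\min_\beta\|\beta\|_1\quad\text{subject to}\quad\|\bar\Sigma\beta-(\bar x_j-\bar x_1)\|_\infty\le\lambda_n .$$
The extended LPD rule is (3.1) with $\hat a_{ji}=\Sigma^{1/2}(\hat\beta_j-\hat\beta_i)$ and $\hat b_{ji}=(\bar x_i+\bar x_j)/2$.

**Theorem 5.1.** *Suppose that Conditions 1–3 hold, $p\to\infty$, and each $\beta_j$ has at most $q$ nonzero coordinates. Let $\lambda_n=A\sqrt{(K+M_{max})\log(pK)/n}$ with a large enough constant $A$, and let*
$$s_n=\frac{q(K+M_{max})\log(pK)}{nM}+\frac{K\log K}{n}.$$
*If $s_n\Gamma\to0$, then $R_{LPD}(\mathbf X)/R_{OPT}-1=O_p(s_n\Gamma)$.*

For bounded $K$ and $M_{max}$, this is the rate $q\log p/n$ of Cai and Zhang (2019). Theorem 5.1 also controls the ratio when $K\to\infty$ and $R_{OPT}\to0$.

## 6 Discussion

We have determined, up to constants, how the accuracy of the pairwise discriminants controls the relative error of a linear rule with any number of normal classes. The lower bound concerns the worst rule of a given accuracy. It shows that the general criterion cannot be improved, but it is not a minimax bound for learning from a sample, and we do not claim that the rates in Sections 4 and 5 are minimax. For a particular population, Theorem 3.1 can be sharper than (3.5). The corresponding rate for very unequal prior probabilities remains to be found.

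## Appendix A: Proofs of theorems

In Sections A.1–A.5 we replace $x$ by $\Sigma^{-1/2}x$, so that $\Sigma=I$. Let $Z$ denote a standard normal vector and $\varphi$ its density. Let $P_i$ and $f_i$ be the law and density of class $i$, and put
$$f_*=\max_if_i,\qquad \ell_{ji}(x)=\log\frac{f_j(x)}{f_i(x)}=a_{ji}^T(x-\mu_i)-\frac{\Delta_{ij}^2}2,\qquad \mathcal R=KR_{OPT}.$$
We use the Mills inequalities $\phi(z)/(1+z)\le\bar\Phi(z)\le\phi(z)/z$ for $z>0$, and we ignore Lebesgue null sets.

### A.1 Proof of Theorem 3.1

By appending independent coordinates, we may assume $p\ge3$. Let $\delta_*=\min(c_1,1)/12$.

The first lemma is the argument of Nazarov (2003); see also Klivans et al. (2008). Normal cones of faces of higher codimension, which appear in Lemma 2, have also been used for Gaussian approximation by Fang et al. (2023) and in arXiv:2612.39623.

**Lemma 1.** *Let $G=\max_lG_l$, where $G_l(z)=\sigma_lu_l^Tz-\gamma_l$ are finitely many distinct affine functions with $\sigma_l>0$ and $\|u_l\|=1$. For a Borel set $E$, the measure $P(G(Z)\in dt,\,Z\in E)$ has a density $\sum_lA_l(t)/\sigma_l$. With $z_l=(\gamma_l+t)/\sigma_l$, its terms satisfy*
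$$0\le A_l(t)\le\phi(z_l),\qquad \sum_l\frac{A_l(t)}{1+|z_l|}\le e\,P\{G(Z)>t,\ \operatorname{dist}(Z,E)\le1\}.$$

*Proof.* Let $F_l=\{z\in E:G_l(z)=t>G_k(z)\text{ for all }k\ne l\}$, and let $A_l(t)$ be the surface integral of $\varphi$ over $F_l$. Fubini's theorem gives the density and the first bound.

The sets $\{z+\alpha u_l:z\in F_l,\ 0<\alpha<1/(1+|z_l|)\}$ lie in $\{G>t\}$. They are disjoint, because $z$ is the point of the convex set $\{G\le t\}$ nearest to $z+\alpha u_l$. On these sets, $\varphi(z+\alpha u_l)\ge\varphi(z)/e$. Integration gives the second bound. ∎

Let $\mathcal N_r(\delta)$ be the set of $x$ at which at least $r$ classes satisfy $f_l(x)\ge e^{-\delta}f_*(x)$.

**Lemma 2.** *For $0<\delta\le\delta_*$,*
$$\int_{\mathcal N_2(\delta)}f_*\le C\delta\mathcal R,\qquad \int_{\mathcal N_3(\delta)}f_*\le C\delta^2\mathcal R .$$

*Proof.* Let $H_i(t)=P_i(\max_{l\ne i}\ell_{li}>-t)$, so that $\sum_iH_i(0)=\mathcal R$. Apply Lemma 1 at level $-t$, with $0\le t\le1$. Here $\sigma_l=\Delta_{il}$ and $1+|z_l|\le C\sigma_l$, so $H_i'\le CH_i$ almost everywhere. Hence
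$$H_i(t)\le(1+Ct)H_i(0),\qquad 0\le t\le1.\tag{A.1}$$
The first integral equals $\sum_i\{H_i(\delta)-H_i(0)\}$, which proves the first claim. We prove the second in three steps.

*Step 1: reduction to faces of codimension two.* Color the classes independently and uniformly with three colors. At each $x$, the three classes of largest density receive distinct colors with probability $2/9$. So we can fix a coloring for which such points carry at least $2/9$ of the second integral.

For $x\in\mathcal N_3(\delta)$, the three leading means are not collinear. Indeed, $\mu_i=\alpha\mu_j+(1-\alpha)\mu_k$ with $0<\alpha<1$ would give $\alpha\ell_{ij}+(1-\alpha)\ell_{ik}=\Delta_{ij}\Delta_{ik}/2>\delta$. Label each noncollinear triple of distinct colors once as $(i,j,k)$, so that the largest angle $\psi=\psi_{ijk}\ge\pi/3$ of its triangle is at $\mu_i$.

For $\mathbf t\in[-\delta,\delta]^2$, let $t_l$ equal zero, the first coordinate of $\mathbf t$, or the second, according to the color of $l$. Put
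$$V_i=\{x:\ell_{li}(x)\le t_i-t_l\text{ for all }l\ne i\}.$$
Let $F_{ijk}$ be the part of $V_i$ where equality holds exactly for $l=j,k$.

If $x\in\mathcal N_3(\delta)$ has leading classes $i,j,k$ of distinct colors, each of them leads its own color. Thus $x\in F_{ijk}$ for the value of $\mathbf t$ that equalizes the three. This value is an affine function of $x$ with Jacobian $\Delta_{ij}\Delta_{ik}\sin\psi$, twice the area of the triangle. Since $f_*\le e^\delta f_i$ at such $x$,
$$\int_{\mathcal N_3(\delta)}f_*\le C\int_{[-\delta,\delta]^2}\sum_{(i,j,k)}\rho_{ijk}\,d\mathbf t,\qquad \rho_{ijk}=\frac{\int_{F_{ijk}}f_i}{\Delta_{ij}\Delta_{ik}\sin\psi}.$$
It suffices to prove $\sum\rho_{ijk}\le C\mathcal R$ for each fixed $\mathbf t$.

*Step 2: a bound weighted by the angles.* On $F_{ijk}$ we have
$$\Delta_{il}^2/4\le a_{li}^T(x-\mu_i)\le\Delta_{il}^2,\qquad l=j,k.\tag{A.2}$$
Consider the sets
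$$Q_{ijk}=\{x+\alpha a_{ji}+\alpha'a_{ki}:\ x\in F_{ijk},\ 0<\alpha<\Delta_{ij}^{-2},\ 0<\alpha'<\Delta_{ik}^{-2}\}.$$
For fixed $i$ they lie outside $V_i$, and they are disjoint by the nearest point argument. The displacement has length at most $2/\sqrt{c_1}$. By (A.2), it reduces $f_i$ by at most a constant factor. The displacements fill a parallelogram of area $\sin\psi/(\Delta_{ij}\Delta_{ik})$. Therefore $P_i(Q_{ijk})\ge c\rho_{ijk}\sin^2\psi$.

Moreover, every $y\in Q_{ijk}$ satisfies $a_{li}^T(y-\mu_i)<\lambda\Delta_{il}^2/2$ for all $l\ne i$, where $\lambda=3+4/c_1$. The $P_i$-probability of this last event is $\pi_i=\tilde P_i(\tilde V_i)$, where $\tilde P_i=N(\lambda\mu_i,I)$ and the $\tilde V_i$ are the Bayes regions for the means $\lambda\mu_i$. Using (A.1), we get
$$\sum_{j,k}\rho_{ijk}\sin^2\psi_{ijk}\le C\min\{H_i(0),\pi_i\}.\tag{A.3}$$
Thus the triples with $1/\sin\psi<W_0$ contribute at most $CW_0^2\mathcal R$, for any $W_0$.

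*Step 3: nearly collinear triples.* Group the other triples according to
$$W\le1/\sin\psi<2W,\qquad D/2<\max(\Delta_{ij},\Delta_{ik})\le D,$$
where $W/W_0$ and $D/\sqrt{c_1}$ range over $1,2,4,\dots$. Fix one group.

The sum of the unit vectors along $a_{ji}$ and $a_{ki}$ has length $2\cos(\psi/2)\le2\sin\psi$. By (A.2), the affine subspace defined by the two equalities of $F_{ijk}$ is therefore at distance at least $WD/16$ from $\mu_i$. Hence $\rho_{ijk}\sin^2\psi\le Ce^{-cW^2D^2}$. Let $N_i$ be the number of other means within distance $D$ of $\mu_i$. By (A.3), the triples of this group with first index $i$ contribute at most
$$CW^2\min\{\pi_i,\,N_i^2e^{-cW^2D^2}\}\le CW^2\pi_i^{3/4}N_i^{1/2}e^{-cW^2D^2/4}.\tag{A.4}$$

Let $K_D$ be the number of classes with $N_i\ge1$. Each has Bayes error at least $\bar\Phi(D/2)$, so $K_D\le e^{CD^2}\mathcal R$. If $\Delta_{il}\le D$, Hölder's inequality gives $\pi_i\le\tilde P_l(\tilde V_i)^{2/3}e^{\lambda^2D^2}$. Raise this to the power $3/2$ and sum over such pairs $l\ne i$. Since the $\tilde V_i$ are disjoint, we obtain $\sum_iN_i\pi_i^{3/2}\le e^{CD^2}K_D$. By the Cauchy–Schwarz inequality,
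$$\sum_i\pi_i^{3/4}N_i^{1/2}\le e^{CD^2}K_D\le e^{C'D^2}\mathcal R .$$
By (A.4), the group contributes at most $CW^2e^{(C'-cW^2)D^2}\mathcal R$. These constants do not depend on $W_0$. For a large enough constant $W_0$, the sum over all groups is at most $C\mathcal R$. ∎

**Lemma 3.** *Let $i\ne j$, and let $\xi=u^T(x-\mu_i)$ for a unit vector $u\perp a_{ji}$. For $0<\delta\le\delta_*$ and $y\ge0$,*
$$P_i(|\ell_{ji}|\le\delta,\ |\xi|\ge y)\le C\delta\,\bar\Phi(\Delta_{ij}/2)e^{-y^2/4},$$
$$P_i\Big(|\ell_{ji}|\le\delta,\ \big|\max_{l\ne i,j}\ell_{li}\big|\le\delta,\ |\xi|\ge y\Big)\le C\delta^2\Big(1+\frac LM\Big)\bar\Phi(\Delta_{ij}/2)e^{-y^2/4}.$$

*Proof.* The density of $\ell_{ji}$ on $[-\delta,\delta]$ is at most $C\phi(\Delta_{ij}/2)/\Delta_{ij}\le C\bar\Phi(\Delta_{ij}/2)$. Since $\xi$ is independent of $\ell_{ji}$, the first bound follows.

For the second, condition on $\ell_{ji}=t'\in[-\delta,\delta]$. Write $a_{li}=\alpha_la_{ji}+\sigma_lu_l$, with $\sigma_l\ge0$ and a unit vector $u_l\perp a_{ji}$. Then
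$$\ell_{li}=\sigma_lu_l^TZ-\gamma_l,\qquad \gamma_l=\tfrac12a_{li}^Ta_{lj}-\alpha_lt',$$
where $Z$ is standard normal on the orthogonal complement of $a_{ji}$. The product $\Pi_l=\Delta_{li}\Delta_{lj}$ satisfies
$$\Pi_l^2=(a_{li}^Ta_{lj})^2+\sigma_l^2\Delta_{ij}^2,\qquad \Pi_l\ge\max(M,\sqrt M\Delta_{ij}/2),\qquad|\alpha_l|\le\Pi_l/c_1.$$
If $\sigma_l<\sqrt M/4$, it follows that for all $|t|\le\delta$,
$$|\gamma_l+t|\ge(\sqrt3/4-2\delta/c_1)\Pi_l\ge M/4.$$
In particular, a term with $\sigma_l=0$ either makes the event empty or can be deleted. Delete repeated functions as well. The remaining terms satisfy, in the notation of Lemma 1,
$$1/\sigma_l\le4/\sqrt M+4|z_l|/M .$$

Apply Lemma 1 with $E=\{|\xi|\ge y\}$, and put $z_*=2\sqrt L+y$. The terms with $|z_l|\le z_*$ contribute to the density at most
$$C(1+z_*)\Big(\frac1{\sqrt M}+\frac{z_*}M\Big)P(|\xi|\ge y-1)\le C\Big(1+\frac LM\Big)e^{-y^2/4}.$$
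Each other term contributes at most $C(1+|z_l|)\phi(z_l)\le Ce^{-z_*^2/4}\le CK^{-1}e^{-y^2/4}$. Integrating over $t$ and $t'$ completes the proof. ∎

We now prove the theorem. Write $\hat\ell_{ji}=\ell_{ji}+\epsilon_{ji}$. By (3.3), $\epsilon_{ji}$ is a function of a single variable $\xi$ of the kind in Lemma 3, and
$$|\epsilon_{ji}|\le\theta_{ij}+\sqrt s\Delta_{ij}|\xi|\le\theta_{ij}(1+|\xi|).\tag{A.5}$$
With $f_{T(x)}=0$ at unassigned points,
$$K(R_T-R_{OPT})=\int\{f_*(x)-f_{T(x)}(x)\}\,dx.\tag{A.6}$$
Suppose that the Bayes rule assigns $x$ to $i$ and $T$ does not. There are two cases.

- If $T(x)=j$, put $\zeta=\ell_{ij}(x)$. Then $\hat\ell_{ji}(x)>0$, the integrand is at most $\zeta f_*$, and $x\in\mathcal N_2(\zeta)$.
- If $x$ is unassigned, take the first $j$ with $\hat\ell_{ji}(x)>0$ and then the first $k$ with $\hat\ell_{kj}(x)>0$. By antisymmetry, $k\ne i$. Put $\zeta=\max\{\ell_{ij}(x),\ell_{jk}(x)\}$. The integrand is $f_*$, and $x\in\mathcal N_3(2\zeta)$.

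In both cases there is a pair $(i',j')$, equal to $(i,j)$ or $(j,k)$, such that
$$\ell_{j'i'}=-\zeta,\qquad\epsilon_{j'i'}>\zeta,\qquad f_*\le e^\zeta f_{i'} .$$
In the second case we also have $|\max_{l\ne i',j'}\ell_{li'}|\le2\zeta$. Fix $0<\delta_0\le\delta_*/4$ and split (A.6) according to the size of $\zeta$.

*Small values.* By Lemma 2, the points with $\zeta\le\delta_0$ contribute at most $C\delta_0^2\mathcal R$.

*Intermediate values.* Let $\delta=2^m\delta_0\le\delta_*/2$ with $m\ge1$. Apply Lemma 3 with $2\delta$ in place of $\delta$ and $y=(\delta/(2\theta_{i'j'})-1)_+$. By (A.5), the points with $\delta/2<\zeta\le\delta$ contribute at most
$$C(1+L/M)\sum_{i\ne j}\bar\Phi(\Delta_{ij}/2)\,\delta^2e^{-c\delta^2/\theta_{ij}^2}.$$
These ranges cover $\delta_0<\zeta\le\delta_*/4$. The sum of $\delta^2e^{-c\delta^2/\theta^2}$ over these dyadic $\delta$ is at most $C\theta^2e^{-c\delta_0^2/(2\theta^2)}$.

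*Large values.* If $\zeta>\delta_*/4$, use the pair $(i,j)$ when $\ell_{ij}>\delta_*/4$. Otherwise use $(j,k)$, noting that then $f_*\le Cf_j$. The contribution is at most
$$C\sum_{i\ne j}P_i(\ell_{ji}>-\epsilon_{ji},\ \epsilon_{ji}>\delta_*/4).$$
Log-concavity gives $\bar\Phi(z-y)\le\bar\Phi(z)e^{(1+z)y}$ for $z,y\ge0$. Condition on $\xi$, and then use the Cauchy–Schwarz inequality and (A.5). Each probability in the sum is at most
$$\bar\Phi(\Delta_{ij}/2)\,E\big[e^{C\epsilon_{ji}}1\{\epsilon_{ji}>\delta_*/4\}\big]\le C\bar\Phi(\Delta_{ij}/2)\,e^{Cs\Delta_{ij}^2-c/\theta_{ij}^2}.$$

Since $e^{-c/\theta^2}\le C\theta^2e^{-c\delta_0^2/(2\theta^2)}$, the three ranges together give
$$K(R_T-R_{OPT})\le C\delta_0^2\mathcal R+C\Big(1+\frac LM\Big)\sum_{i\ne j}\bar\Phi(\Delta_{ij}/2)\,\theta_{ij}^2\,e^{Cs\Delta_{ij}^2-c\delta_0^2/\theta_{ij}^2}.\tag{A.7}$$

Take $\delta_0^2=A_0s(M+L)\kappa$, where $A_0$ is a large constant. The hypothesis ensures that $\delta_0\le\delta_*/4$ and that $s$ is small.

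If $\Delta_{ij}^2\le48(M+L)$, then $\theta_{ij}^2\le Cs(M+L)$ and the exponential in (A.7) is at most $Ce^{-\kappa}$. By the definition of $\kappa$, these pairs contribute at most $Cs(M+L)\mathcal R$.

For each other pair, the summand is at most $Cse^{-\Delta_{ij}^2/16}\le Cse^{-3(M+L)}$. Since $\mathcal R\ge\bar\Phi(\sqrt M/2)\ge ce^{-M/4}$, these pairs contribute at most $Cs\mathcal R$. Dividing (A.7) by $\mathcal R$ proves the theorem. ∎

### A.2 Proof of Theorem 3.2

We first show that the means of a Gaussian mixture can be contracted at a cost that does not depend on the dimension. The map $m$ in the proof is the $Q$-aggregation estimator of Dai, Rigollet and Zhang (2012). The cancellation of the first order terms is the familiar one in Gaussian changes of variables (Ramer, 1974).

**Lemma 4.** *Let $y_1,\dots,y_N\in\mathbb R^p$ and $0\le\alpha\le1/4$. There is a bi-Lipschitz bijection $\Psi$ of $\mathbb R^p$ such that, for every $k$, the Kullback–Leibler divergence satisfies*
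$$\mathrm{KL}\big(\text{law of }\Psi(y_k+Z)\ \big\|\ N((1-\alpha)y_k,I)\big)\le C\alpha^2\log(2N).$$

*Proof.* For a probability vector $\eta$, put $y_\eta=\sum_l\eta_ly_l$. Let $m(x)=y_\eta$, where $\eta$ minimizes $\|x-y_\eta\|^2+\sum_l\eta_l\|x-y_l\|^2$. Equivalently, $m(x)$ maximizes $x^Ty-\Omega(y)$ over the convex hull of the $y_l$, where
$$\Omega(y)=\tfrac14\|y\|^2+\tfrac14\min\Big\{\sum_l\eta_l\|y_l\|^2:y_\eta=y\Big\}.$$
The function $\Omega$ is $\frac12$-strongly convex. So $m$, the gradient of its conjugate, is 2-Lipschitz. Its Jacobian $\nabla m$ is almost everywhere symmetric with eigenvalues in $[0,2]$. Hence $\Psi(x)=x-\alpha m(x)$ is a bi-Lipschitz bijection.

The construction of $m$ commutes with translations, so we may assume $y_k=0$. Comparing the minimizer at $x=Z$ with the point mass at $k$ gives $\|m\|^2+\sum_l\eta_l\|y_l\|^2\le4Z^Tm$. Therefore
$$\tfrac14\|m\|^2\le Z^Tm\le\sum_l\eta_l\big(2Z^Ty_l-\tfrac14\|y_l\|^2\big)\le4\max_{y_l\ne0}\frac{(Z^Ty_l)^2}{\|y_l\|^2},$$
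and so $EZ^Tm\le C\log(2N)$. By a change of variables, the divergence equals
$$E\big[-\alpha Z^Tm+\tfrac12\alpha^2\|m\|^2-\log\det(I-\alpha\nabla m)\big].$$
Since $-\log(1-z)\le z+z^2$ on $[0,\frac12]$, we have $-\log\det(I-\alpha\nabla m)\le(\alpha+2\alpha^2)\operatorname{tr}\nabla m$. Stein's identity gives $E\operatorname{tr}\nabla m=EZ^Tm$. The divergence is thus at most $4\alpha^2EZ^Tm$. ∎

Put $t=1+(4\sqrt L-\sqrt M)_+$, and let $\epsilon$ be a small absolute constant. The constants $C$ in Steps 1–4 do not depend on $\epsilon$. If $t>\epsilon\sqrt L$, the theorem follows from $U\le KR_{OPT}$. So assume $t\le\epsilon\sqrt L$. Then $L\ge\epsilon^{-2}$ is large and $M\ge15L$.

Let $g_i=\sqrt{f_i}$ and $B=\sum_{i\ne j}e^{-\Delta_{ij}^2/8}$, the sum being over ordered pairs. Then
$$\log B\le2L-M/8\le t\sqrt M.$$
Draw an ordered pair $(I,J)$ with probabilities $e^{-\Delta_{ij}^2/8}/B$, and observe $Y=b_{JI}+Z$. The joint density of $(I,J,Y)$ is $g_i(x)g_j(x)/B$. Since $B\ge e^{-M/8}$, we have $P(\Delta_{IJ}^2>M+16L+y)\le e^{-y/8}$. Hence
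$$E\Delta_{IJ}^2\le3M,\qquad P(\Delta_{IJ}^2>3M)\le K^{-1}.\tag{A.8}$$
We will show that, with probability at least $e^{-Ct^2}$, the classes $I$ and $J$ have the two largest densities at $Y$.

*Step 1: the pair lies in a short list.* Put
$$g=\sum_ig_i,\qquad D_i=\log(g/g_i),\qquad H=10t\sqrt M.$$
Let $\chi_i=\min\{1,(D_i/H-1)_+\}$ and $h=\sum_i\chi_ig_i$. We bound $\|h\|_2^2=\int h^2$ by a cut-off argument of Agmon type, and may assume $h\not\equiv0$.

With $\gamma_p=p/2+(p/4)\log(2\pi)$, the Laplacian of $g_i$ satisfies $-\nabla^2g_i=(\log g_i+\gamma_p)g_i$. The logarithmic Sobolev inequality of Gross (1975) states that $E[F^2\log(F^2/EF^2)]\le2E\|\nabla F\|^2$ under the standard normal law. For $F=h/\sqrt\varphi$, it becomes
$$\int h^2\Big(\log\frac h{\|h\|_2}+\gamma_p\Big)\le\int\|\nabla h\|^2 .\tag{A.9}$$
The $\chi_i$ are bounded and Lipschitz, and $g_i\nabla g_j-g_j\nabla g_i=\frac12g_ig_ja_{ji}$. Integration by parts therefore gives
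$$\int\|\nabla h\|^2=\int h\sum_i\chi_ig_i(\log g_i+\gamma_p)+\int\Big\|\sum_ig_i\nabla\chi_i\Big\|^2+\frac12\sum_{i,j}\int g_ig_j\chi_j\,a_{ji}^T\nabla\chi_i.\tag{A.10}$$

Let $\bar\mu=\sum_ig_i\mu_i/g$. Then $\nabla D_i=(\bar\mu-\mu_i)/2$, and $g\sum_ig_i\|\bar\mu-\mu_i\|^2=\frac12\sum_{i,j}g_ig_j\Delta_{ij}^2$. By (A.8),
$$\int g\sum_ig_i\|\nabla\chi_i\|^2\le\frac{3BM}{8H^2}.$$
By the Cauchy–Schwarz inequality, the last two terms of (A.10) sum to at most
$$\frac{3BM}{8H^2}+\frac12\Big(\frac{3BM}{8H^2}\cdot3BM\Big)^{1/2}\le\frac{BM}H.$$
Where $\chi_i>0$, we have $\log g_i\le\log g-H$, and in particular $g\le2(g-g_i)$. The latter inequality gives $\|h\|_2^2\le\int gh\le2B$. Combining (A.9) and (A.10),
$$(H-\log\|h\|_2)\|h\|_2^2\le\int h^2\log\frac gh+\frac{BM}H\le2B+\frac{BM}H .$$
Since $\log\|h\|_2\le\frac12\log(2B)\le H/2$, it follows that
$$P\{D_I(Y)\ge2H,\ D_J(Y)\ge2H\}\le\frac{\|h\|_2^2}B\le\frac4H+\frac{2M}{H^2}.$$
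Also, $D_I(Y)-D_J(Y)=a_{JI}^TZ/2$ has second moment at most $3M/4$. By Chebyshev's inequality, with probability at least $3/4$, both $I$ and $J$ belong to the list $\{l:D_l(Y)\le3H\}$. This list has at most $e^{3H}$ members.

*Step 2: a slightly stronger signal identifies the pair.* Let $M_i=\min_{l\ne i}\Delta_{il}^2$. Call a pair *short* if $\Delta_{ij}^2\le\min(M_i,M_j)+9L$. Since $B\ge\sum_ie^{-M_i/8}$, the pair $\{I,J\}$ is short with probability at least $1-2K^{-1/8}$.

The midpoints of distinct short pairs have squared distance at least $M/5$. This is clear when the pairs share an index. Otherwise,
$$4\|b_{ij}-b_{kl}\|^2=\Delta_{ik}^2+\Delta_{il}^2+\Delta_{jk}^2+\Delta_{jl}^2-\Delta_{ij}^2-\Delta_{kl}^2\ge2M-18L\ge\tfrac45M,$$
where we used $\Delta_{ij}^2\le\Delta_{ik}^2+9L$ and $\Delta_{kl}^2\le\Delta_{jl}^2+9L$.

Let $\tau=280H/M$, which is at most $1/4$ when $\epsilon$ is small. Suppose that we also observe $Y'=\sqrt\tau\,b_{JI}+Z'$, with independent standard normal noise. Among the short pairs in the list, choose the one for which $\sqrt\tau\,b_{ij}$ is nearest to $Y'$. This fails to return $\{I,J\}$ with probability at most
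$$\tfrac14+2K^{-1/8}+e^{6H}e^{-\tau M/40}\le\tfrac12 .$$
The statistic $\tilde Y=(Y+\sqrt\tau Y')/\sqrt{1+\tau}$ is sufficient for the pair, and its conditional law is $N(\sqrt{1+\tau}\,b_{JI},I)$. So some function of $\tilde Y$ equals $\{I,J\}$ with probability at least $1/2$.

*Step 3: return to the original signal.* Apply Lemma 4 to the points $\sqrt{1+\tau}\,b_{ij}$, with $1-\alpha=(1+\tau)^{-1/2}$. The divergence between the laws of $(I,J,\Psi(\tilde Y))$ and $(I,J,Y)$ is at most $C\tau^2L\le Ct^2$. Since $\Psi$ is invertible, the pair can be recovered from $\Psi(\tilde Y)$ with probability at least $1/2$.

For any laws $Q,Q'$ and any event $E$, we have $\mathrm{KL}(Q\|Q')\ge Q(E)\log\{1/Q'(E)\}-\log2$. Hence the same procedure recovers the pair from $Y$ with probability at least $e^{-Ct^2}$. The posterior probability of $\{i,j\}$ given $Y$ is proportional to $g_i(Y)g_j(Y)$, so the best procedure selects the two largest densities. Consequently,
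$$P\{f_I(Y)\text{ and }f_J(Y)\text{ are the two largest densities}\}\ge e^{-Ct^2}.\tag{A.11}$$

*Step 4: projection onto the Bayes boundary.* Condition on $\{I,J\}=\{i,j\}$. Let $Y^\circ=b_{ji}+Z_\perp$ be the orthogonal projection of $Y$ onto the hyperplane $\{f_i=f_j\}$. Let $q_{ij}$ be the probability that $Y^\circ$ lies in the facet
$$F_{ij}=\{f_i=f_j>f_k\text{ for all }k\ne i,j\}.$$
Suppose that the event in (A.11) occurs, with $f_i(Y)\ge f_j(Y)$, say. Then $Y^\circ-Y$ is a nonnegative multiple of $a_{ji}$. For $k\ne i,j$ with $a_{kj}^Ta_{ji}\le0$, we get $\ell_{kj}(Y^\circ)\le\ell_{kj}(Y)<0$. For the other $k$,
$$\ell_{kj}(Y^\circ)=a_{kj}^TZ_\perp-\tfrac12a_{kj}^Ta_{ji}-\tfrac12\Delta_{jk}^2\le a_{kj}^TZ_\perp-\tfrac12\Delta_{jk}^2 .$$
The right side is nonnegative with probability at most $e^{-M/8}$. The case $f_j(Y)\ge f_i(Y)$ is symmetric. Thus $Eq_{IJ}\ge e^{-Ct^2}-2Ke^{-M/8}$.

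For fixed $i$, the sets $\{x+\alpha a_{ji}:x\in F_{ij},\alpha>0\}$ are disjoint and lie outside the Bayes region of class $i$. Their $P_i$-probabilities are $q_{ij}\bar\Phi(\Delta_{ij}/2)$. By the Mills inequalities and (A.8),
$$\mathcal R\ge\sum_{i\ne j}q_{ij}\bar\Phi(\Delta_{ij}/2)\ge\frac{cB}{\sqrt M}\big(e^{-Ct^2}-2K^{-7/8}-K^{-1}\big)\ge\frac{cB}{2\sqrt M}\,e^{-Ct^2}.$$
The last step holds for small $\epsilon$, because $t^2\le\epsilon^2L$. Finally, $KU\le CB/\sqrt M$. ∎

### A.3 Proof of Theorem 3.3

If $M\ge L$, then $\log(1+L/M)\le\log2$. If $M<L$, then $\log(1+L/M)\le CL\le C(4\sqrt L-\sqrt M)^2$. Hence Theorem 3.2 gives $(M+L)\kappa\le C\Gamma$, and the upper bound follows from Theorem 3.1. We turn to the lower bound.

*The population.* Let $K_0$ be a large constant, and take $\mu_i=\beta e_i\in\mathbb R^K$ for $i\le N$, as follows.

- If $M\ge9L$ or $K\le K_0$, let $N=K$ and $\beta^2=M/2$.
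- Otherwise, let $N=K-2$ and $\beta^2=9L/2$. Add the two means $4\sqrt L\,e_K$ and $(4\sqrt L+\sqrt M)e_K$.

In both cases $M_{min}=M$ and $M_{max}\le C(M+L)$. Define $z_0\ge0$ by $\bar\Phi(z_0)=1/N$, and put
$$z=\max(z_0,\beta/2),\qquad t=z-\beta/2,\qquad \mathcal J=N\int_z^\infty\phi(y)\phi(y-\beta)\,dy .$$
Since $\sqrt{2L}-C\le z_0\le\sqrt{2L}$, in both cases
$$\beta^2(1+t^2)\asymp\Gamma,\qquad 1+z\le C\beta.\tag{A.12}$$

*The Bayes error.* We claim that
$$\mathcal R\le CN\mathcal J/\beta.\tag{A.13}$$
If $K\le K_0$ and $M<9L$, both sides are of constant order. In all other cases $\beta\ge3z_0/2$. Let $R_N$ be the Bayes error for the first $N$ classes alone.

If $z=\beta/2$, then $\mathcal J$ is a constant multiple of $Ne^{-\beta^2/4}$, and $R_N\le N\bar\Phi(\beta/\sqrt2)\le C\mathcal J/\beta$. If $z=z_0>\beta/2$, then conditioning on the coordinate of the true class gives
$$R_N\le\bar\Phi(\beta-z_0)+N\int_{z_0}^\infty\phi(y-\beta)\bar\Phi(y)\,dy\le\frac{3\phi(\beta-z_0)+2\mathcal J}\beta .$$
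Restricting the integral in $\mathcal J$ to $[z_0,2z_0]$ shows that $\mathcal J\ge c\phi(\beta-z_0)$. Thus again $R_N\le C\mathcal J/\beta$.

When the two extra classes are present, $\mathcal R\le NR_N+2+K^2\bar\Phi(2\sqrt L)\le NR_N+3$. In this case $\mathcal J\ge c\phi(\beta-z_0)=K^{-1/4+o(1)}$, so $N\mathcal J/\beta\ge1$ if $K_0$ is large. This proves (A.13).

*The rule.* Let $\omega=\sqrt s/2\le1/2$. The Bayes rule maximizes the scores $S_l(x)=\mu_l^Tx-\|\mu_l\|^2/2$, and $S_l(x)=\beta(x_l-\beta/2)$ for $l\le N$. Multiply $S_l$ by $1-\omega$ for $l\le N/2$, and by $1+\omega$ for $N/2<l\le N$. Leave the scores of any extra classes unchanged. Let $T$ maximize the new scores.

For every pair, the change in $S_j-S_i$ vanishes at $b_{ji}$, and its gradient has norm at most $\omega\Delta_{ij}$. So (3.3) holds with $r_{ji}=0$ and $\|v_{ji}\|\le\omega/(1-\omega)\le\sqrt s$.

*The excess error.* For $i\le N/2<j\le N$, consider the set where
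$$x_j=y\in(z,z+1),\qquad x_i=y+w\ \text{ with }\ 0<w<\omega(y-\beta/2),\qquad x_l<z\ \text{ for the other }l\le N.$$
If the extra classes are present, require also $x_K<0$, which makes their scores negative. On this set the Bayes rule selects $i$ and $T$ selects $j$. In particular, these sets are disjoint.

On this set, $f_i-f_j\ge\beta wf_j$. By (A.12) and $s\Gamma\le c$, we have $w(1+y)\le C$, and hence $\phi(y+w)\ge c\phi(y)$. The restrictions on the remaining coordinates have $P_j$-probability at least $\frac12(1-1/N)^N\ge\frac18$. By (A.6),
$$K(R_T-R_{OPT})\ge cN^2\beta\omega^2\int_z^{z+1}(y-\beta/2)^2\phi(y)\phi(y-\beta)\,dy\ge cN\beta s(1+t^2)\mathcal J .$$
For the last inequality, note that $\phi(y)\phi(y-\beta)$ is proportional to $e^{-(y-\beta/2)^2}$, and that $\int_t^{t+1}u^2e^{-u^2}du\ge c(1+t^2)\int_t^\infty e^{-u^2}du$ for $t\ge0$. Together with (A.12) and (A.13), this gives $R_T/R_{OPT}-1\ge c's\Gamma$. ∎

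### A.4 Proof of Theorem 3.4

We omit the subscripts; all bounds are uniform over pairs. In part (a), $s_n\to0$ because $\Gamma\ge\log2$. Put $\gamma=a^T\hat a/\Delta^2$. When $\gamma>0$, dividing the discriminant by $\gamma$ gives the form (3.3), with
$$\Delta v=\hat a/\gamma-a,\qquad r=-\hat a^T(\hat b-b)/\gamma=\Delta^2/2-\hat d/\gamma .$$
Under (3.2), we have $\gamma=1+O_p(s_n)$. Hence $\|v\|^2=\|\hat a\|^2/(\gamma\Delta)^2-1=O_p(s_n)$ and $r=\Delta^2O_p(s_n)$. Under (3.4), we have $\gamma=1+o_p(1)$. Hence $\|v\|\le\|\hat a-a\|/(\gamma\Delta)=O_p(\sqrt{s_n})$ and $r=\Delta O_p(\sqrt{s_n})+\Delta^2O_p(s_n)$.

In either case, for each $\eta>0$ there is a constant $A$ such that, for large $n$, the rule is $As_n$-accurate with probability at least $1-\eta$. Applying Theorem 3.3 on this event proves (a).

For (b), use the example of Section A.3 with $s=\min(s_n,c/\Gamma)$, written with $\hat a=a+\Delta v$ and $\hat b=b$. It satisfies (3.2) and (3.4). Its relative excess error is at least $c'\min(s_n\Gamma,c)$, which does not tend to zero. ∎

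### A.5 Proof of Theorem 4.1

The classic LDA is affine equivariant, so we may take $\Sigma=I$. Since $s_n\to0$, both $p/n$ and $K/n$ tend to zero. The matrix $(n-K)\bar\Sigma$ is Wishart with $n-K$ degrees of freedom, so $\|\bar\Sigma^{-1}-I\|=O_p(\sqrt{p/n})$ (Davidson and Szarek, 2001, Theorem II.13).

Let $\varepsilon_i=\bar x_i-\mu_i$. Condition 2, Gaussian tail bounds and a union bound give
$$\max_i\|\varepsilon_i\|^2=O_p\Big(\frac{K(p+L)}n\Big)=O_p(s_nM),\qquad\max_{i\ne j}\frac{|a_{ji}^T(\varepsilon_i+\varepsilon_j)|}{\Delta_{ij}}=O_p\Big(\sqrt{\frac{KL}n}\Big).\tag{A.14}$$
Since $\hat a_{ji}=\bar\Sigma^{-1}(a_{ji}+\varepsilon_j-\varepsilon_i)$, we obtain $\|\hat a_{ji}-a_{ji}\|=\Delta_{ij}O_p(\sqrt{s_n})$. Also,
$$2\hat a_{ji}^T(\hat b_{ji}-b_{ji})=a_{ji}^T(\varepsilon_i+\varepsilon_j)+(\hat a_{ji}-a_{ji})^T(\varepsilon_i+\varepsilon_j)=\Delta_{ij}O_p(\sqrt{s_n})+\Delta_{ij}^2O_p(s_n).$$
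Thus (3.4) holds, and Theorem 3.4 applies. ∎

### A.6 Proof of Theorem 5.1

We use the standard argument for the Dantzig selector (Bickel, Ritov and Tsybakov, 2009). Since $s_n\to0$, both $q\log(pK)/n$ and $K/n$ tend to zero.

Each coordinate of $(\bar\Sigma-\Sigma)\beta_j$ is distributed as an average of $n-K$ independent centered products of two normal variables, whose variances are at most $c_0$ and $M_{max}$. Let $\varepsilon_i=\bar x_i-\mu_i$. By Bernstein's inequality and Gaussian tail bounds, for large $A$, with probability tending to one,
$$\max_j\|(\bar\Sigma-\Sigma)\beta_j\|_\infty\le\lambda_n/2,\qquad\max_i\|\varepsilon_i\|_\infty\le\lambda_n/4 .$$
On this event every $\beta_j$ is feasible. Hence $h_j=\hat\beta_j-\beta_j$ satisfies $\|h_j\|_1\le2\sqrt q\|h_j\|$ and $h_j^T\bar\Sigma h_j\le2\lambda_n\|h_j\|_1$.

By Theorem 1 of Raskutti et al. (2010), with probability tending to one,
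$$(h^T\bar\Sigma h)^{1/2}\ge\tfrac14\|\Sigma^{1/2}h\|-9\sqrt{c_0\log p/(n-K)}\,\|h\|_1\qquad\text{for all }h.$$
Therefore $h_j^T\bar\Sigma h_j\ge c\|h_j\|^2$. This gives $\|h_j\|\le C\sqrt q\lambda_n$ and $\|h_j\|_1\le Cq\lambda_n$ for all $j$. Since $q\lambda_n^2\le Cs_nM$, the first condition in (3.4) follows.

For the second condition, write
$$2\hat a_{ji}^T\Sigma^{-1/2}(\hat b_{ji}-b_{ji})=(\beta_j-\beta_i)^T(\varepsilon_i+\varepsilon_j)+(h_j-h_i)^T(\varepsilon_i+\varepsilon_j).$$
The first term is $\Delta_{ij}O_p(\sqrt{KL/n})$, as in (A.14). The second is at most $Cq\lambda_n^2\le Cs_n\Delta_{ij}^2$ in absolute value. Theorem 3.4 completes the proof. ∎
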